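# EVERY TAME DENSITY HAS A CONDITIONAL EXTREME VALUE LIMIT, UP TO FINITELY MANY REGIMES AND LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=h(Z)$, where the function $h$ and, up to arbitrarily small relative errors, the density of the random vector $Z$ are definable in the Pfaffian closure of the subanalytic sets. This tameness assumption covers the usual parametric models and involves no regular variation. We prove that the law of $Z$ given $X>x$ converges in total variation, once it is split into finitely many pieces and each coordinate is normalized, in terms of $x$ and the preceding coordinates, by shifted logarithms followed by an affine map. Consequently, every vector with a tame density satisfies the conditional extreme value hypothesis, in its own or in standard margins, provided finitely many regimes and logarithms are allowed. The Markov property passes to the limit. In each regime, the least number of logarithms makes the limit of a component unique up to an affine map, and every number occurs.

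## 1. Introduction

The conditional extreme value model of Heffernan and Tawn (2004) and Heffernan and Resnick (2007) rests on a hypothesis: given that one component $X$ of a random vector equals or exceeds a high level, the other components have a nondegenerate limit after affine normalization. This paper determines how far the hypothesis is true for a class of distributions, called tame, which includes the usual parametric models and their finite-dimensional latent variable constructions.

The hypothesis has mostly been checked one family at a time. Polar vectors $(Ru(T),Rv(T))$ were treated by Fougères and Soulier (2010) and Seifert (2014), and inverted max-stable vectors by Papastathopoulos and Tawn (2016). Nolde and Wadsworth (2022) obtain the norming functions from the shape of sample clouds, assuming that a limit exists. Barbe and Seifert (2013) showed that the polar results follow from one limit theorem for the pair $(R,T)$ which represents $X$. They left the multivariate extension open, and expected it to require a notion of regular variation chosen for each application.

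The hypothesis can also fail. In examples of Drees and Janßen (2017), see also Rohrbeck and Tawn (2022), the conditional law splits into parts living on different scales, or converges only after a logarithm is taken. The first phenomenon motivates the mixture models of Tendijck et al. (2023) and the hidden tail chains of Papastathopoulos et al. (2017).

We show that for tame distributions these two phenomena are the only obstructions, and that each occurs finitely many times. Section 2 gives a conditional limit theorem for tame representations of any dimension. Section 3 shows that the number of logarithms and the affine type of the limit are intrinsic. Section 4 deals with conditional extremes, and section 5 proves the main theorem.

Our results describe the form of the normalizations, but give no formula for the limit and no rate. They do not contain the theorem of Barbe and Seifert, because a regularly varying function need not be tame. On the other hand, they require no independence, no domain of attraction and no condition on the maxima of $u$.

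Logarithmic normalization of extremes goes back to Pancheva (1985), and chains of shifted logarithms appear in the preparation theorem of Lion and Rolin (1997). Our proof adapts to families two ideas from the theory of Hardy fields, asymptotic integration and the bound on the rank by the transcendence degree (Rosenlicht, 1983). Related uses of these ideas are in Lion, Miller and Speissegger (2003) and Freni (2025).

## 2. Main result

Throughout, *subanalytic* means globally subanalytic, and *definable* means definable in the Pfaffian closure of the subanalytic sets (Speissegger, 1999). Definable functions include polynomials, $\exp$, $\log$, and analytic functions restricted to compact boxes. They are stable under composition, inversion, differentiation, limits, suprema and definition by cases. Antiderivatives of continuous definable functions of one variable are definable.

This structure is o-minimal: a definable subset of the line is a finite union of points and intervals. We use freely the standard consequences, namely piecewise monotonicity, cell decomposition, dimension theory and definable choice (van den Dries, 1998).

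A nonnegative function $f$ on a definable set is *tame* if for every positive $\epsilon$ there is a definable $g$ with
$$g\le f\le(1+\epsilon)g .$$
Sums, products, quotients and minima of tame functions are tame, and so is $f\circ h$ for definable $h$. The set $\{f>0\}$ is definable. Since definable functions of one variable have one-sided limits and $\epsilon$ is arbitrary,
$$\text{a tame function on an interval has one-sided limits in }[0,\infty],\text{ endpoints included.}\tag{2.1}$$

**Assumption 1.** *For $x>x_0$, the random vector $Z_x$ in $\mathbb R^d$ has a density proportional to $f(x,\cdot)$, where $f$ is tame on $(x_0,\infty)\times\mathbb R^d$.*

The main instance is the following. Let $Z$ have a tame density $p$, let $h$ be definable, and let $X=h(Z)$ be unbounded above. Then $f(x,z)=p(z)\mathbf 1\{h(z)>x\}$ gives the law of $Z$ given $X>x$. A finite right endpoint $x^*$ which is not an atom is handled by considering $1/(x^*-X)$.

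A *shifted logarithm* is a map $\lambda(y)=\sigma\log\bigl(\sigma(y-\theta)\bigr)$, with $\sigma=\pm1$ and $\theta$ real. A *log-affine map of depth $k$* is a map
$$N(y)=\frac{\lambda_k\circ\cdots\circ\lambda_1(y)-a}{b},\qquad b>0,$$
where the $\lambda_j$ are shifted logarithms. It is an increasing bijection from an open interval onto $\mathbb R$. Its *coefficients* are $a$, $b$ and the $\sigma_j,\theta_j$. Depth $0$ means affine. We also use the integrable function
$$\Psi_\eta(w)=\min\bigl(|w|^{\eta-1},|w|^{-\eta-1}\bigr),\qquad 0<\eta<1 .$$

**Theorem 2.1.** *Under assumption 1, there are a definable map $S(x,z)$ with finitely many values and, for each value $s$ and each $i\le d$, a log-affine map $N_{s,i}$ of fixed depth, whose coefficients are definable functions of $(x,z_1,\dots,z_{i-1})$, with the following property. Set*
$$S_x=S(x,Z_x),\qquad W_{x,i}=N_{S_x,i}(Z_{x,i}),$$
*the coefficients being evaluated at $(x,Z_{x,1},\dots,Z_{x,i-1})$. Then the distribution of $(S_x,W_x)$ converges in total variation as $x$ tends to infinity.*

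*Moreover, the density of $(S_x,W_x)$ with respect to counting and Lebesgue measures converges pointwise to a tame density, and is at most $C\prod_i\Psi_\eta(w_i)$, with $C$ and $\eta$ independent of $x$. If $d=1$, then $S_x$ is almost surely the index of the interval containing $Z_x$ among finitely many disjoint intervals which depend definably on $x$.*

The normalization loses no information, since $(S_x,W_x)$ determines $Z_x$. In Theorem 3.2 of Barbe and Seifert (2013), the role of $S_x$ is played by the sign of $T-t_0$, and all depths are $0$.

To apply the theorem to the components of a vector, we need the following tool, which is also proved in section 5. For subanalytic integrands, exact descriptions of the integral are due to Comte, Lion and Rolin (2000) and Cluckers and Miller (2011).

**Lemma 2.2.** *Let $\nu$ range over a definable set.*

*(i) If $f(\nu,z)$ is tame, the set where $\int f(\nu,z)\,dz$ is finite is definable, and the integral is tame on that set.*

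*(ii) If the density of $Z_\nu$ is tame in $(\nu,z)$, if $h$ is definable, and if each $h(\nu,Z_\nu)$ is absolutely continuous on $\mathbb R^m$, then $h(\nu,Z_\nu)$ has a density which is tame jointly in $\nu$ and its argument.*

The normal, Student, gamma and beta distribution functions with fixed parameters are definable. Hence so are the densities of the bivariate Gaussian, Student, Clayton, Frank, Gumbel and Hüsler–Reiss copulas, and of the vines built from them. By Lemma 2.2, factor copulas, convolutions and random scale mixtures built from such ingredients have tame densities. So does any absolutely continuous vector $Ru(T)$, with $u$ definable and vector valued, when $(R,T)$ has a tame density.

## 3. Regimes, depth and uniqueness

Nonlinear normalizations may seem to deprive the limit of its meaning, since one more logarithm changes it. In this section we show that, for $d=1$, the shortest normalization has a canonical limit. We allow for a change of margin, which need not be definable.

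**Assumption 2.** *The function $G$ is locally absolutely continuous on an open interval which contains each $Z_x$ almost surely. Its derivative has a tame version $G'$, and $G'(Z_x)>0$ almost surely.*

We write $Q_x$ for the quantile function of $Z_x$, so that $G\circ Q_x$ is that of $G(Z_x)$.

**Theorem 3.1.** *Under assumptions 1 and 2, with $d=1$, there are $0=p_0<\cdots<p_n=1$ and, for each interval $J_s=(p_{s-1},p_s)$, an integer $k_s\ge0$ and a continuous strictly increasing function $w_s$ on $J_s$, such that the following hold.*

*(i) There are log-affine maps $N_{s,x}$ of depth $k_s$ with $N_{s,x}\circ G\circ Q_x\to w_s$ on $J_s$ as $x$ tends to infinity.*

*(ii) Suppose that, along some sequence of $x$ tending to infinity, log-affine maps $N_x$ of depth $k$ make $N_x\circ G\circ Q_x$ converge on an open interval $J\subset J_s$ to a continuous strictly increasing $w$. Then $k\ge k_s$. If $k=k_s$, then $w$ is an affine function of $w_s$ on $J$.*

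We call $J_s$ a *regime* and $k_s$ its *depth*. No definability is required of the coefficients in (ii).

The proof uses three lemmas. A *profile* on an open interval $J$ is a family $q=(q_x)$ of strictly increasing functions, defined on any given compact part of $J$ for $x$ large enough. For $p<p'$ in $J$, put $\Delta q_x(p,p')=q_x(p')-q_x(p)$. We write $q\simeq\tilde q$ if there are positive $c_x$ such that $\Delta q_x\sim c_x\Delta\tilde q_x$ for all $p<p'$. We say that $q$ *spreads* if $\Delta q_x\to\infty$ for all $p<p'$.

For $w$ continuous and strictly increasing, we define types by induction:

- $q$ has *type $(0,w)$* if $q\simeq w$;
- $q$ has *type $(k+1,w)$* if $q\simeq\sigma e^{\sigma\ell}$ for a sign $\sigma$ and a spreading profile $\ell$ of type $(k,w)$.

Types are preserved by $\simeq$ and by restriction to a subinterval or to a sequence of $x$.

**Lemma 3.2.** *If $q$ has type $(k,w)$ and $q\simeq\sigma e^{\sigma\ell}$ with $\ell$ spreading, then $k\ge1$ and $\ell$ has type $(k-1,w)$. The type of a profile is unique up to an affine change of $w$.*

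**Proof.** Since $\ell$ spreads,
$$\log\Delta q_x(p,p')=\log c_x+o(1)+\begin{cases}\ell_x(p')&\text{if }\sigma=1,\\-\ell_x(p)&\text{if }\sigma=-1.\end{cases}\tag{3.1}$$
Thus $\Delta q_x(p',p'')/\Delta q_x(p,p')$ tends to $\infty$ or to $0$ according to $\sigma$, whereas it has a finite positive limit for type $(0,w)$. Hence $k\ge1$, and $q$ determines $\sigma$. By (3.1), $q$ also determines $\Delta\ell_x$ up to $o(1)$, so it determines the spreading profile $\ell$ up to $\simeq$. This proves the first assertion. The second follows by induction, the case $k=0$ being clear. ∎

**Lemma 3.3.** *If $q$ has type $(k,w)$ on $J$, there are log-affine maps $N_x$ of depth $k$ with $N_x\circ q_x\to w$ on $J$.*

**Proof.** If $k=0$, take the affine map which makes $N_x\circ q_x$ agree with $w$ at two fixed points.

Otherwise $q\simeq\sigma e^{\sigma\ell}$, and by symmetry we take $\sigma=1$. Let $u_j$ decrease strictly to $\inf J$. For fixed $n$, (3.1) shows that for $x$ large enough
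$$\Delta q_x(u_n,u_j)\le n^{-1}\Delta q_x(u_j,u_{j-1}),\qquad 2\le j<n .$$
Choose a step function $n(x)\to\infty$ for which these inequalities hold, and set $\theta_x=q_x(u_{n(x)})$. For fixed $j$ and $p\ge u_{j-1}$,
$$q_x(p)-\theta_x\sim\Delta q_x(u_j,p)\sim c_xe^{\ell_x(p)} .$$
Hence $\log(q_x-\theta_x)\simeq\ell$, and we conclude by induction. ∎

**Lemma 3.4.** *Let $N_x$ be log-affine of depth $k$, and suppose that $N_x\circ q_x\to w$ on $J$, with $w$ continuous and strictly increasing. Assume either that the coefficients are definable in $x$, or that $x$ runs through a sequence which may be replaced by a subsequence. Then finitely many points cut $J$ into intervals on each of which $q$ has a type $(k',w')$ with $k'\le k$. If $k'=k$ on all of them, then $q$ has type $(k,w)$ on $J$.*

**Proof.** We use induction on $k$, the case $k=0$ being immediate. Write $q_x=\theta_x+\sigma e^{\sigma\ell_x}$ with $\ell_x=\lambda_1\circ q_x$. The sign $\sigma$ may be assumed constant.

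We have $\ell_x=M_x\circ(N_x\circ q_x)$, where $M_x$ is the inverse of a log-affine map of depth $k-1$. By definability, or after extraction, $M_x(v')-M_x(v)$ has a limit in $[0,\infty]$ for all rational $v<v'$. Inserting such a difference between two increments of $\ell_x$ gives
$$\limsup\Delta\ell_x(p,p')\le\liminf\Delta\ell_x(u,u')\qquad\text{if }u<p<p'<u'.\tag{3.2}$$

The induction hypothesis applies to $\ell$. Consider an interval where $\ell$ has type $(j,w')$, with $j\le k-1$. On a subinterval where $\ell$ spreads, $q$ has type $(j+1,w')$. On a subinterval where all increments of $\ell_x$ tend to $0$, we have $q\simeq\ell$, so $q$ has type $(j,w')$.

If $j=0$, then $\Delta\ell_x\sim c_x\Delta w'$. By (3.2) and the continuity of $w'$, the function $c_x$ has a limit $c$ in $[0,\infty]$. The values $0$ and $\infty$ have just been treated. For other values, $q$ has type $(0,\sigma e^{\sigma cw'})$.

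If $j\ge1$, suppose by symmetry that the sign in the type of $\ell$ is positive. By (3.1), $\Delta\ell_x(p,p')\sim e_x(p')$, where $e_x(p')=o\bigl(e_x(p'')\bigr)$ for $p'<p''$. By (3.2), $\limsup e_x(p')\le\liminf e_x(p'')$. Let $p_*$ be the supremum of the $p'$ with $\liminf e_x(p')<\infty$, or the left endpoint if there is none. Then $e_x$ tends to $\infty$ on the right of $p_*$ and to $0$ on its left. So one cut suffices.

Finally, if $k'=k$ everywhere, then $j=k-1$ everywhere, and $\ell$ has type $(k-1,w)$ on $J$. Apply the preceding discussion on $J$ itself. By Lemma 3.2 no subinterval can have a lower depth, so $\ell$ spreads on $J$. ∎

**Proof of Theorem 3.1.** By the three lemmas, it suffices to cut $(0,1)$ into finitely many intervals on which $G\circ Q_x$ has a type.

Apply Theorem 2.1 and number its intervals from left to right; their order is constant for large $x$. The limiting density is tame, so it is positive on a finite union of intervals and points. Hence finitely many points cut $(0,1)$ into intervals on each of which
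$$N_x\circ Q_x\to w,\tag{3.3}$$
where $N_x$ is log-affine with definable coefficients and $w$ is continuous and strictly increasing. Lemma 3.4 now settles the case where $G$ is the identity.

In general, take a definable $g$ with $g\le G'\le2g$. It is piecewise continuous and locally integrable, so it has a definable antiderivative $G_1$. By Lemma 2.2 (ii), the case just settled applies to $G_1(Z_x)$. After further cuts, $G_1\circ Q_x$ therefore has a type on each interval.

The function $v\mapsto\lim_xN_x^{-1}(v)$ is definable and nondecreasing, with values in $[-\infty,\infty]$. Where it equals a constant $c$, the ultimate sign of $N_x^{-1}(v)-c$ is monotone in $v$ and vanishes for at most one $v$. So finitely many more cuts leave two cases.

In the first, $Q_x$ tends to a finite, continuous, strictly increasing $Q_\infty$. The range of $Q_\infty$ lies in the closure of $\{G'>0\}$, so $G'$ is positive on it except at finitely many points. Then $G\circ Q_x$ has type $(0,G\circ Q_\infty)$.

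In the second, $Q_x(p)$ tends to the same $c\in[-\infty,\infty]$, from the same side, for all $p$. The ratio $G'/g$, set to $1$ where $g=0$, is tame, so it has a limit in $[1,2]$ on that side of $c$. Hence $G\circ Q_x\simeq G_1\circ Q_x$, which has a type. ∎

We record a by-product of (3.3). For all but finitely many $p$, the definable function $y_p(x)=N_x^{-1}(w(p))$ satisfies, for any small positive $\epsilon$ and $x$ large enough,
$$Q_x(p-\epsilon)<y_p(x)<Q_x(p+\epsilon).\tag{3.4}$$
For $p<p'$, the difference $G(y_{p'})-G(y_p)$ is an integral of $G'$. It is therefore tame and positive for large $x$. This gives a criterion for the classical affine convergence.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, suppose that $(G(Z_{x_n})-a_n)/b_n$ has a nondegenerate limiting distribution along one sequence $x_n\to\infty$, with $b_n>0$. Then $(G(Z_x)-a(x))/b(x)$ has that limiting distribution as $x$ tends to infinity, for suitable $a$ and $b$.*

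**Proof.** Let $w$ be the limiting quantile function, and let $\Pi$ be the set of its continuity points $p$ for which $y_p$ is defined. By (3.4), $\bigl(G(y_p(x_n))-a_n\bigr)/b_n\to w(p)$ on $\Pi$. Fix $u<u'$ in $\Pi$ with $w(u)<w(u')$. For $p\in\Pi$, the ratio
$$\frac{G(y_p(x))-G(y_u(x))}{G(y_{u'}(x))-G(y_u(x))}$$
has a limit by (2.1). Along $x_n$ we find that this limit is $(w(p)-w(u))/(w(u')-w(u))$. By (3.4) again, the quantile functions, normalized in the same way, converge on $\Pi$. ∎

## 4. Multivariate conditional limit theorems

We now turn to the hypothesis of Heffernan and Tawn.

**Assumption 3.** *The vector $(X,Y_1,\dots,Y_m)$ has a tame density, and $X$ is unbounded above.*

Let ${\rm P}_x$ denote either the conditional law given $X=x$ or the conditional law given $X>x$. By Lemma 2.2, both are defined for all large $x$, and the densities of $(Y_1,\dots,Y_m)$ and of its subvectors under ${\rm P}_x$ are tame, jointly with $x$.

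Let $Y_j^*=G_j(Y_j)$ be either $Y_j$ or its transform to uniform, exponential, Laplace, Pareto, Gumbel or Fréchet margins. If $F$ is the distribution function of $Y_j$, then $F'$, $F$, $1-F$ and $-\log F(y)=\int_y^\infty F'/F$ are tame on $\{0<F<1\}$. Thus $G_j'$ is tame. The set of $x$ for which ${\rm P}_x\{G'_j(Y_j)>0\}<1$ is definable and null, hence finite. So assumption 2 holds for large $x$.

Theorem 3.1 provides regimes $J_{j,s}$, maps $N_{j,s,x}$ and limits $w_{j,s}$ for each component. Let $U_{j,x}$ be the value at $Y_j$ of its distribution function under ${\rm P}_x$, and let $S_{j,x}$ be the index of the regime containing $U_{j,x}$.

**Theorem 4.1.** *Under assumption 3, for either conditioning and any of the above margins, the distribution under ${\rm P}_x$ of*
$$\bigl(S_{j,x},\,N_{j,S_{j,x},x}(Y_j^*)\bigr)_{1\le j\le m},\tag{4.1}$$
*which is defined with probability tending to one, converges weakly as $x$ tends to infinity. The limit is the law of $\bigl(S_j,w_{j,S_j}(U_j)\bigr)_{j\le m}$, where each $U_j$ is uniform on $(0,1)$ and $U_j\in J_{j,S_j}$. In particular, the normalized components have limits without atoms.*

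*If two groups of components are conditionally independent given a single component $Y_j$ under every ${\rm P}_x$, the same conditional independence holds in the limit.*

**Proof.** Apply Theorem 2.1 to each $Y_j$ separately, numbering the intervals from left to right. Encode the resulting pair $(s,w)$ as $2s+w/(1+|w|)$. This gives a bounded variable $V_{j,x}$, which is a definable strictly increasing function of $Y_j$ on a set of full measure. Its density $\pi_{j,x}$ converges in $L^1$ to a density $\pi_j$. By Lemma 2.2 (ii), the vector $V_x$ has tame densities.

Fix $j$, and let $R$ be a set defined by upper bounds on some of the other coordinates. By Lemma 2.2 (i), the function
$$\kappa_R(x,v)={\rm P}_x\{V_x\in R\mid V_{j,x}=v\},$$
set to $0$ where $\pi_{j,x}(v)=0$, is tame. By (2.1) it has a limit $\kappa_R(v)$ for every $v$. Therefore
$${\rm P}_x\{V_x\in R,\ V_{j,x}\le v_0\}\to\int_{-\infty}^{v_0}\kappa_R(v)\pi_j(v)\,dv .$$
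So $V_x$ converges weakly to a vector $V$ with continuous margins, and $\kappa_R(v)$ is a version of ${\rm P}\{V\in R\mid V_j=v\}$. An identity $\kappa_{R\cap R'}=\kappa_R\kappa_{R'}$, valid for each $x$ and almost every $v$, passes to the limit along integer $x$. Hence conditional independence given the $j$-th component is preserved.

Let $H_{j,x}$ and $H_j$ be the distribution functions of $V_{j,x}$ and $V_j$. Then $U_{j,x}=H_{j,x}(V_{j,x})$ almost surely, and $H_{j,x}\to H_j$ uniformly. So $(U_{j,x})_j$ converges weakly to $(U_j)_j=(H_j(V_j))_j$.

Almost surely, $Y_j^*$ is the value of its conditional quantile function at $U_{j,x}$. The convergence in Theorem 3.1 (i) is locally uniform, by monotonicity, so (4.1) converges as stated. Finally, $V_j$, $U_j$ and $(S_j,w_{j,S_j}(U_j))$ determine each other almost surely, which gives the last assertion. ∎

**Remark.** When conditioning on $X>x$, the same proof allows $X$ to be listed among the $Y_j$. This gives a joint limit under deterministic norming. For random norming, take the regimes and maps associated with $X=x$ and evaluate them at $X$; their construction in Lemma 3.3 is measurable in $x$. Integrating over $X$ shows that, given $X>x$, the normalized vector keeps its limit and is asymptotically independent of the excess of $X$ on the exponential scale.

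In Laplace margins, it is customary to fit the norming functions $\alpha x$ and $x^\beta$. The next result justifies these two parameters in every regime which needs no logarithm. Write $\xi(x)=-\log(2{\rm P}\{X>x\})$ for the level $x$ on the Laplace scale.

**Corollary 4.2.** *Under assumption 3 and in Laplace margins, the norming $(y-a(x))/b(x)$ of a regime of depth $0$ can be chosen so that*
$$\frac{a(x)}{\xi(x)}\to\alpha\in[-1,1],\qquad\frac{\log b(x)}{\log\xi(x)}\to\beta\in[-\infty,1].$$

**Proof.** By (3.4), we may take $a=G_j(y_p)$ and $b=G_j(y_{p'})-G_j(y_p)$, with $p<p'$ in the regime. Then $|a|$, $b$ and $\xi$ are integrals of tame functions, hence tame, and $a$ is ultimately of constant sign. So both limits exist in $[-\infty,\infty]$.

Since ${\rm P}_x\{Y^*_j>a(x)\}\to1-p$, the inequalities $\alpha>\alpha'>1$ would give, for large $x$ and either conditioning,
$${\rm P}\{Y_j^*>\alpha'\xi(x)\}\ge\tfrac12(1-p){\rm P}\{X>x\}.$$
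This is impossible in Laplace margins. Likewise $\alpha\ge-1$. The same bounds apply to $G_j(y_{p'})$, so $b=O(\xi)$. ∎

**Example 1.** Suppose that the tame density of $(X,Y_1,\dots,Y_m)$ is log-concave. By Prékopa's theorem, so is that of each $Y_j$ under ${\rm P}_x$. Log-concave laws with mean $0$ and variance $1$ form a weakly compact set, so Corollary 3.5 applies to each component. Together with the convergence of $(U_{j,x})_j$, this proves the classical affine hypothesis in the original margins.

**Example 2.** Let $(Y_j)_{j\ge0}$ be a real Markov chain with a tame transition density, started at $Y_0=x$. Its finite-dimensional densities are tame, jointly with $x$, which is all that the proof of Theorem 4.1 uses in the original margins. Thus the chain, normalized as in (4.1), converges in finite-dimensional distributions to a Markov chain, possibly not homogeneous, whose one-dimensional laws have no atoms. No convergence of the kernel has to be assumed.

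**Example 3.** A logarithm is already needed in a polynomial polar model. Let $R$ be standard exponential, let $T$ be independent of $R$ and uniform on $(0,1)^2$, and set
$$X=R(1-T_1T_2),\qquad Y=RT_1 .$$
Given $X>x$, the density of $T_1$ is proportional to $\int_0^1\exp\bigl(-xts/(1-ts)\bigr)\,ds$. This is at most $\min(1,1/(xt))$, and is equivalent to $1/(xt)$ when $xt\to\infty$. Hence ${\rm P}\{X>x\}\sim e^{-x}x^{-1}\log x$, and $R/x\to1$ in conditional probability. It follows that $\log Y/\log x$ is asymptotically uniform on $(0,1)$. The quantile profile of $Y$ has type $(1,w)$ with $w(p)=p$, and by (3.1) no affine normalization has a nondegenerate limit.

**Example 4.** Every depth occurs, even in standard margins. Write $\exp_k$ and $\log_k$ for the $k$-fold iterates, $k\ge1$, and take $c$ with $\log_kc>0$. Let $X$ and $E$ be standard exponential and $U$ uniform on $(0,1)$, all independent. Set
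$$Y=\tfrac12\exp_k(U\log_kX)\ \text{ if }X>c,\qquad Y=E\ \text{ otherwise.}$$
The pair $(X,Y)$ has a definable density. Given $X=x$, the quantile function of $Y$ is $\frac12\exp_k(p\log_kx)$. It spreads and has type $(k,w)$ with $w(p)=p$. Since ${\rm P}\{Y>y\}=(1-e^{-c})e^{-y}+O(e^{-2y})$, the passage to exponential or Laplace margins is a translation up to $o(1)$ at infinity, and leaves the type unchanged.

**Remark.** O-minimality alone does not give these results. Suppose that an o-minimal structure defines an increasing function $\mathcal E$ which outgrows every $\exp_k$; such a structure is constructed in the preprint arXiv:2612.33644. The derivative of $\log_k\mathcal E$ has a limit, which must be infinite. So the profile $p\mapsto\log_k\mathcal E(x+p)$ spreads for every $k$. By Lemmas 3.2 and 3.4, the variables $\mathcal E(x+U)$ have no regime of finite depth.

## 5. Proof of Theorem 2.1

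We first describe the idea. A density $f$ on an interval resists affine normalization when its mass is spread over many scales, as that of $1/|t-\theta|$ is. In that case $\log f$ resembles $-\log|t-\theta|$, so the log-density is itself the appropriate new coordinate. We compute the density in that coordinate and start again.

Each unsuccessful round produces a quantity which varies much more slowly than the previous one. All these quantities are rational functions of the derivatives of $f$. A definable function has only boundedly many independent derivatives, and this forces the procedure to stop, uniformly in any parameters. That uniformity lets us treat the coordinates of $Z_x$ one at a time.

### Step 1. Derivatives of definable functions

We use the following result of Lion and Speissegger (2010, Main Theorem, Corollary 1 and Proposition 3.6). Every definable set is a coordinate projection of a finite union of sets $\mathcal A\cap\mathcal L$ in some $\mathbb R^D$, where $\mathcal A$ is subanalytic and $\mathcal L$ is a nested Rolle leaf. Such a leaf is a definable $C^1$ submanifold of a subanalytic $C^2$ manifold $\mathcal M$. It satisfies $T_\zeta\mathcal L=\mathcal D(\zeta)$, where $\mathcal D$ is a subanalytic $C^1$ field of subspaces of constant dimension on $\mathcal M$.

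**Lemma 5.1.** *Let $f(\nu,t)$ be definable, with $t$ real. There is an integer $D$ such that, for every $n$, some subanalytic set of dimension at most $D$ contains $(f,\partial_tf,\dots,\partial_t^nf)(\nu,t)$ for each $\nu$ and all but finitely many $t$.*

**Proof.** Represent the graph of $f$ as above, and call $\nu,t,y$ the coordinates retained by the projection. Consider one of the sets $\mathcal A\cap\mathcal L$. For a manifold $\mathcal C\subset\mathcal A\cap\mathcal M$, call a vector at $\zeta\in\mathcal C$ *admissible* if it lies in $\mathcal D(\zeta)\cap T_\zeta\mathcal C$, has $\nu$-component $0$ and has $t$-component $1$.

We can partition $\mathcal A\cap\mathcal M$ into finitely many analytic subanalytic cells, each of which either has no admissible vector or carries an analytic subanalytic field $\chi$ of admissible vectors. Indeed, on an analytic cell, let $\chi$ be the admissible vector of least norm wherever there is one. Decompose the cell compatibly with the domain of $\chi$, and so that $\chi$ is analytic. The subcells of full dimension are as required, and the others are treated by induction on the dimension.

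Fix $\nu$. By definable choice, near all but finitely many $t_0$, the curve $(\nu,t,f(\nu,t))$ lifts to a $C^1$ curve $\zeta(t)$ lying in a single set $\mathcal C\cap\mathcal L$. Its velocity is admissible, so $\mathcal C$ carries a field $\chi$. Let $\gamma$ be the integral curve of $\chi$ with $\gamma(t_0)=\zeta(t_0)$.

We claim that $\gamma$ stays in $\mathcal L$ near $t_0$. Take a linear map $P$ which sends $\mathcal D(\zeta(t_0))$ isomorphically onto $\mathbb R^{\dim\mathcal L}$. Then $P\gamma$ lifts locally to a curve in $\mathcal L$ through $\zeta(t_0)$. This lift and $\gamma$ both solve
$$\omega'=(P|_{\mathcal D(\omega)})^{-1}P\gamma',$$
whose right side is locally Lipschitz in $\omega\in\mathcal M$. So they coincide.

Thus $\gamma$ lies in $\mathcal A\cap\mathcal L$, and $y(\gamma(t))=f(\nu,t)$. Hence $\partial_t^jf(\nu,t_0)=(\chi^jy)(\zeta(t_0))$ for all $j$, where $\chi$ acts as a derivation. The required set is the union of the images of the cells under the subanalytic maps $(y,\chi y,\dots,\chi^ny)$. ∎

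### Step 2. Approximate monomial relations

Call a subset of $(0,\infty)^n$ *thin* if there are a finite set $E\subset\mathbb Q^n\setminus\{0\}$ and a constant $M$ such that each of its points $r$ satisfies
$$\Bigl|\sum_ie_i\log r_i\Bigr|\le M\quad\text{for some }e\in E.\tag{5.1}$$

**Lemma 5.2.** *A subanalytic subset of $(0,\infty)^n$ of dimension less than $n$ is thin.*

**Proof.** Write $\asymp$ for equality up to factors bounded above and below, and put $r=(r',r_n)$. We use the preparation theorem of Lion and Rolin (1997); see also Cluckers and Miller (2011, Theorem 2.4). It splits the domain of a positive subanalytic $g$ into finitely many subanalytic pieces on which
$$g\asymp c(r')\,|r_n-\theta(r')|^\rho,$$
with $c$ and $\theta$ subanalytic and $\rho$ rational.

We claim that the domain of such a $g$, if contained in $(0,\infty)^n$, is covered by a thin set and finitely many sets on which $g$ is $\asymp$ a monomial with rational exponents. This is trivial for $n=0$. For the induction step, apply the claim to $c$, and to $|\theta|$ where it is nonzero. The region $|\theta|/2<r_n<2|\theta|$ is then thin. Outside it, $|r_n-\theta|$ is $\asymp r_n$ or $\asymp|\theta|$. The claim follows.

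By cell decomposition, a subanalytic set of dimension less than $n$ is a finite union of sets on which some $r_j$ equals a subanalytic function of $r_1,\dots,r_{j-1}$. Apply the claim to these functions. ∎

### Step 3. A normal form in one variable

A *band* is a definable set $B$ of pairs $(\nu,t)$ whose nonempty sections $B_\nu$ are open intervals. Its *base* is the set of $\nu$ for which $B_\nu$ is nonempty.

**Proposition 5.3.** *Let $f(\nu,t)$ be definable and nonnegative. There are constants $C$, $\eta$ and finitely many disjoint bands, covering for each $\nu$ all but finitely many $t$ with $f(\nu,t)>0$, such that each band $B$ has one of the following two properties.*

*(a) The integral $\int_{B_\nu}f\,dt$ is infinite throughout the base.*

*(b) There are a positive definable $\mu(\nu)$ and log-affine maps $N_\nu$ of fixed depth with definable coefficients, defined and nonzero on $B_\nu$, such that*
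$$f\le C\mu\,\Psi_\eta(N_\nu)\,N_\nu'\ \text{ on }B_\nu,\qquad\int_{B_\nu}f\,dt\ge\mu/C .\tag{5.2}$$

**Proof.** Let $n=D+1$, with $D$ as in Lemma 5.1. By cell decomposition we may work on bands where $f$ is positive and $C^{n+2}$ in $t$. All derivatives below are taken with $\nu$ fixed.

*The successive coordinates.* Set $y_0=t$ and $f_0=f$. Define
$$y_{j+1}=\log f_j,\qquad r_j=\frac{dy_{j+1}}{dy_j},\qquad f_{j+1}=\frac{f_j}{|r_j|},$$
continuing as long as $r_j\ne0$. Then $f_j$ is the density of the measure $f\,dt$ in the coordinate $y_j$. Since $y_{j+2}=y_{j+1}-\log|r_j|$,
$$\frac{d\log|r_j|}{dy_{j+1}}=1-r_{j+1},\qquad\frac{d(1/r_j)}{dy_j}=r_{j+1}-1 .\tag{5.3}$$

We have $r_0=\partial_tf/f$ and $dy_{j+1}=r_0\cdots r_j\,dt$. So (5.3) shows that $r_j$ is a rational function of $f,\dots,\partial_t^{j+1}f$. By Lemmas 5.1 and 5.2, wherever $r_0,\dots,r_n$ are nonzero, the point $(|r_1|,\dots,|r_n|)$ satisfies (5.1) for fixed $E$ and $M$, except at finitely many $t$ for each $\nu$.

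Changing $M$, we may assume that the first nonzero entry of each $e\in E$ is $1$. Choose $\delta\in(0,1/4]$ such that $\delta(1+\delta)\sum_i|e_i|\le1/4$ for all $e\in E$. Refine the bands so that on each one, every $r_j$ with $j\le n+1$, as long as it is defined, stays in one of the sets
$$(-\infty,-\delta],\quad(-\delta,0),\quad\{0\},\quad(0,\delta),\quad[\delta,\infty).$$

Fix a band. Let $k$ be the first index in $\{0,\dots,n\}$ for which $r_k=0$ or $|r_{k+1}|\ge\delta$, and let $k=n$ if there is none. In all cases $r_0,\dots,r_{k-1}$ do not vanish, and
$$|r_j|<\delta\qquad\text{for }1\le j\le k.\tag{5.4}$$

Take $y=\pm y_k$, with the sign for which $F=f_k$ is nonincreasing in $y$, and let $(y_-,y_+)$ be the range of $y$. We show that the base splits into two definable sets. On the first, $\int F\,dy=\infty$. On the second, $y_-$ is finite, and there are positive definable $b(\nu)$ and $c(\nu)$ such that, with $F$ extended by $0$,
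$$C^{-1}\mathbf 1\{0<w<1\}\le F(y_-+bw)/c\le C\,\Psi_\eta(w),\qquad\eta=\frac\delta{1+\delta}.\tag{5.5}$$

*Case 1: $r_k=0$, or no index as above exists.* We claim that $\log F$ varies by a bounded amount on $B_\nu$. This is obvious if $r_k=0$. Otherwise $k=n$, the functions $r_0,\dots,r_n$ do not vanish, and $|r_j|<\delta$ for $1\le j\le n+1$. Let $e\in E$ have its first nonzero entry at index $j$. By (5.3),
$$\frac d{dy_{j+1}}\sum_ie_i\log|r_i|=1-r_{j+1}+\sum_{i>j}e_i(1-r_{i+1})r_{j+1}\cdots r_i\ge\frac12 .$$
So the part of $B_\nu$ where (5.1) holds for this $e$ is an interval on which $y_{j+1}$ varies by at most $4M$. The same bound holds for $y_{n+1}=\log F$, since $|dy_{n+1}/dy_{j+1}|\le1$. These intervals cover $B_\nu$ up to a finite set, so $\log F$ varies by at most $4M\,{\rm card}\,E$.

Hence the integral is infinite if $y_+-y_-$ is. Otherwise (5.5) holds with $b=y_+-y_-$ and $c=\sup F$.

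In the two remaining cases, put $\psi=-F/F'=1/|r_k|$, where primes denote derivatives in $y$. Then $\psi'=1-r_{k+1}$ by (5.3).

*Case 2: $r_{k+1}\le-\delta$.* Since $\psi>0$ and $\psi'\ge1+\delta$, the endpoint $y_-$ is finite and $\psi\ge(1+\delta)(y-y_-)$. Therefore $F(y)(y-y_-)^{1/(1+\delta)}$ is nondecreasing. If $y_+=\infty$, the integral is infinite. Otherwise take $b=y_+-y_-$ and $c=\inf F$, which is positive. Then
$$1\le F(y_-+bw)/c\le w^{\eta-1}\qquad\text{for }0<w<1.$$

*Case 3: $r_{k+1}\ge\delta$.* Put $\kappa=1-\delta$. The strictly increasing function $F^{-\kappa}$ is convex, because its second derivative is $\kappa F^{-\kappa}(\kappa-\psi')/\psi^2$.

If $y_-=-\infty$, the integral is infinite. It is also infinite if $y_-$ is finite and $\sup F=\infty$, for convexity then bounds $F$ below by a multiple of $(y-y_-)^{-1/\kappa}$ near $y_-$.

Otherwise let $c=\sup F$, and let $b$ be the length of $\{F>c/2\}$, which is finite by convexity. Then $F(y_-+bw)/c$ lies in $[1/2,1]$ for $0<w<1$. For $w\ge1$, convexity bounds it by $\bigl((2^\kappa-1)w\bigr)^{-1/\kappa}$. Since $1/\kappa\ge1+\eta$, this proves (5.5).

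*From $y_k$ to shifted logarithms.* We construct $L_0=t$ and $L_{j+1}=\lambda_{j+1}(L_j)$ for $j<k$, with definable coefficients, such that
$$K_j^{-1}\le|dy_j/dL_j|\le K_j,\qquad\text{where }K_0=1,\ K_{j+1}=2K_j^2 .$$

Suppose that $L_j$ is constructed, and put $\rho=1/|r_j|$. By (5.3) and (5.4), $d\rho/dL_j$ has a constant sign $\sigma$ on $B_\nu$, and its modulus lies between $1/(2K_j)$ and $2K_j$. As $\rho$ is positive, the end $l$ of the range of $L_j$ at which $\rho$ is smallest is finite. Set $\theta=l-\sigma\inf\rho$. Then
$$\sigma(L_j-\theta)=|L_j-l|+\inf\rho$$
lies between $\rho/(2K_j)$ and $2K_j\rho$. With $L_{j+1}=\sigma\log(\sigma(L_j-\theta))$, we get
$$\Bigl|\frac{dy_{j+1}}{dL_{j+1}}\Bigr|=\frac{\sigma(L_j-\theta)}\rho\,\Bigl|\frac{dy_j}{dL_j}\Bigr|,$$
which satisfies the required bounds.

Where (5.5) holds, let $a$ be the end of the range of $L_k$ which corresponds to $y_-$. It is finite. Set $N_\nu=(L_k-a)/b$ and $\mu=bc$. For $w=(y-y_-)/b$, both $w/|N_\nu|$ and $|dw/dN_\nu|$ lie between $1/K_k$ and $K_k$. In particular $\Psi_\eta(w)\le K_k^2\Psi_\eta(N_\nu)$. Thus (5.5) gives (5.2), with a larger $C$. ∎

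### Step 4. Proof of Lemma 2.2

Consider (i) for one integration variable. By the definition of tameness, we may assume that $f$ is definable. Proposition 5.3 shows that the set where the integral is finite is definable.

On a band with property (b), the substitution $w=N_\nu(t)$ gives
$$\int_{B_\nu}f\,dt=\mu(\nu)\int\phi_\nu(w)\,dw,$$
where $\phi_\nu(w)$ is definable, $\phi_\nu\le C\Psi_\eta$ and $\int\phi_\nu\ge1/C$. Let $\Lambda_\nu(u)$ and $\Lambda(u)$ be the Lebesgue measures of $\{\phi_\nu>u\}$ and $\{C\Psi_\eta>u\}$. The function $\Lambda_\nu(u)$ is definable in $(\nu,u)$, being the total length of boundedly many intervals. It is nonincreasing in $u$ and bounded by the integrable function $\Lambda$.

A lower Riemann sum of $\Lambda_\nu$ over $[1/T,T]$ with mesh $\tau$ is therefore definable in $\nu$. It falls short of $\int\phi_\nu=\int_0^\infty\Lambda_\nu$ by at most
$$\int_0^{1/T}\Lambda+\int_T^\infty\Lambda+\tau\Lambda(1/T).$$
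This can be made arbitrarily small, uniformly in $\nu$. Since $\int\phi_\nu\ge1/C$, the relative error is small too. Summing over the bands proves that the integral is tame.

For several variables, integrate the last one first. The set where the result is infinite is definable. The $\nu$ for which its section has nonempty interior form a definable set, on which the full integral is infinite. For the other $\nu$ the section is null, and we replace the infinite values by $0$. Induction and Fubini's theorem give (i).

For (ii), note that $h$ is $C^1$ in $z$ outside a definable set with null sections. The points where its differential has rank less than $m$ are mapped to a set of dimension less than $m$, so they carry no mass. Split the remaining points according to a nonvanishing $m\times m$ minor, and let $z'$ denote the coordinates not involved in that minor. On each piece the map $z\mapsto(h,z')$ has discrete, hence uniformly finite, fibres. Splitting again by lexicographic rank within the fibre makes it one-to-one. The change of variables formula then gives a tame density for the image of each piece. Integrate out $z'$ by (i), discard the null set where the result is infinite, and sum over the pieces. ∎

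### Step 5. Conclusion

By Lemma 2.2 (i), the density $p_d(x,z)$ of $Z_x$ is tame. Define successively
$$p_{i-1}(x,z_1,\dots,z_{i-1})=\int p_i\,dz_i,$$
replacing infinite values by $0$. These are tame versions of the marginal densities, and $p_0=1$. The conditional density $\pi_i=p_i/p_{i-1}$ is tame on the definable set $\{p_{i-1}>0\}$.

Choose a definable $g_i$ with $g_i\le\pi_i\le2g_i$. Apply Proposition 5.3 to $g_i$, with $\nu=(x,z_1,\dots,z_{i-1})$ and $t=z_i$. We may take the same $C$ and $\eta$ for all $i$. Since $\int g_i\,dz_i\le1$, property (a) does not occur, and $\mu\le C$. So on each band, with its map $N_i$,
$$\pi_i/N_i'\le2C^2\,\Psi_\eta(N_i).\tag{5.6}$$

Let $S(x,z)$ be the list of the bands containing $(x,z_1,\dots,z_i)$, for $i=1,\dots,d$. This list is defined almost surely; give $S$ a fixed value elsewhere. When $d=1$, it is the index of an interval, as stated.

For fixed $x$ and $s$, the triangular map $z\mapsto w$ is one-to-one on the set where the list equals $s$, and its inverse is definable in $(x,w)$. Substituting one variable at a time, starting from the last, we find that the density of $(S_x,W_x)$ at $(s,w)$ is
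$$\prod_{i=1}^d\pi_i/N_i'$$
evaluated at the preimage of $w$, and is $0$ if there is no preimage.

This density is tame in $(x,w)$. By (2.1), it converges for every $(s,w)$ as $x$ tends to infinity. By (5.6), it is at most $\prod_i2C^2\Psi_\eta(w_i)$, and it vanishes if some $w_i$ is $0$. So the limit is finite. It is tame, because pointwise limits of the definable approximations are definable. Dominated convergence gives convergence in $L^1$, that is, in total variation. ∎
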